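\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bone}{\mathbf{1}}

\begin{document}

\title{The Approximability of Budget Allocation\\ with a Bounded Customer Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the budget allocation problem when the activation probability of every customer has curvature at most $c$. Yoshida obtained the approximation ratio $1-c/e-\epsilon$ in this setting from an algorithm that is optimal for general submodular functions. We show that the right coefficient is not $1/e\approx 0.368$ but a Gaussian constant $\kappa\approx0.0709$. For every $c$ below an absolute constant, the ratio $1-\kappa c-\epsilon$ is attainable in randomized polynomial time, and $1-\kappa c+\epsilon$ is NP-hard under the Unique Games Conjecture. The proof includes an analytic determination of the worst case of the Raghavendra--Tan rounding.

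We also beat $1-c/e$ for every $c\in(0,1)$. As $c\to1$, the optimal ratio under the same conjecture is $1-1/e+\Theta((\ln\Lambda)/\Lambda)$, where $\Lambda=\ln\frac1{1-c}$.
\end{abstract}

\section{Introduction}

This paper concerns the budget allocation problem~\cite{AGT,SKIK}. We are given a bipartite graph between a set $A$ of media channels and a set $B$ of customers. Each channel $a$ has a weight $w(a)\in[0,1]$, an integer capacity (in unary), and a failure probability $p(a)$. Each unit of capacity is a \emph{trial}. It costs $w(a)$ and activates each neighbor of $a$ independently with probability $1-p(a)$. Let $E$ be the set of trials, and let $q_{b,i}$ be the probability that trial $i$ activates customer $b$. The problem is
\[
  \text{maximize } f(S)=\sum_{b\in B}f_b(S)\quad\text{subject to } w(S)\le1,
  \qquad\text{where } f_b(S)=1-\prod_{i\in S}(1-q_{b,i}).
\]

The function $f$ is monotone and submodular, and the best possible approximation ratio is $1-1/e$~\cite{Feige,Sviridenko}. Yoshida~\cite{Yoshida} showed that any monotone submodular function with curvature $c_f=1-\min_i (f(E)-f(E-i))/f(i)$ can be maximized under a knapsack constraint within $1-c_f/e-\epsilon$. To apply this to budget allocation, he bounded $c_f$ by
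\begin{equation}\label{eq:cc}
  \max_{b\in B}\ \max_{i:\,q_{b,i}>0}\Bigl(1-\prod_{j\ne i}(1-q_{b,j})\Bigr)
\end{equation}
\cite[Corollary~5.3]{Yoshida}. This is the largest curvature of a single term $f_b$, and we call it the \emph{customer curvature}.

We ask what ratio a bound on the customer curvature really permits. In terms of $c_f$ there is nothing to gain, as one sees by giving private customers to each set in Feige's coverage instances~\cite{Feige}. However, these instances have a small $c_f$ only because most customers are trivial, while the others have curvature one. They say nothing about~\eqref{eq:cc}.

For small curvature, we answer the question exactly. Let $\Phi$ be the standard normal distribution function. Let $\Gamma_\rho(x,y)=\Pr[g_1\le\Phi^{-1}(x),\,g_2\le\Phi^{-1}(y)]$, where $g_1,g_2$ are jointly Gaussian, standard, and have correlation $\rho$. We define
\[
  \gamma(\mu)=\Gamma_{-\mu/(1-\mu)}(\mu,\mu)
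  \qquad\text{and}\qquad
  \kappa=\max_{0<\mu\le1/2}\frac{\gamma(\mu)}{2\mu}\approx0.0709 .
\]
Throughout the paper, $\Lambda=\ln\frac1{1-c}$, and $O$ is an optimal solution.

\begin{theorem}\label{the:main}
There are an absolute constant $c_0\in(0,1/4]$ and a randomized algorithm with the following property. Given an instance with customer curvature at most $c$ and $\epsilon\in(0,1)$, it outputs a set $S$ that always satisfies $w(S)\le1$ and has $\E[f(S)]\ge(\alpha-\epsilon)f(O)$, where
\begin{itemize}
\item[(i)] $\alpha=1-\kappa c$ if $c\le c_0$,
\item[(ii)] $\alpha=1-\kappa\Lambda$ if $c\le1/4$, and
\item[(iii)] $\alpha=1-\kappa c$ for any $c\in[0,1]$ if each customer is reached by at most two trials.
\end{itemize}
The running time is $N^{O(1/\epsilon^8)}$, where $N$ is the input size.
\end{theorem}

Cases (i) and (ii) put no bound on degrees or capacities. The next theorem shows that (i) and (iii) are tight, and that (ii) is within $0.003$ of the optimal ratio.

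\begin{theorem}\label{the:hard}
Assume the Unique Games Conjecture (UGC). For any $c\in(0,1]$ and $\epsilon>0$, it is NP-hard to approximate budget allocation with customer curvature at most $c$ within $1-\kappa c+\epsilon$. This holds even with unit capacities, equal weights, equal probabilities, and at most two channels per customer.
\end{theorem}

At the other end of the range, $1-c/e$ exceeds $1-1/e$ by only $e^{-\Lambda-1}$. The true advantage is exponentially larger.

\begin{theorem}\label{the:large}
Consider instances with customer curvature at most a constant $c\in(0,1)$.
\begin{itemize}
\item[(i)] For every fixed $\epsilon>0$, the ratio $1-\frac ce+\bigl(\frac1e-\frac14\bigr)(1-c)\Lambda-\epsilon$ is attainable in polynomial time.
\item[(ii)] As $c\to1$, the ratio $1-\frac1e+\bigl(\frac1{2e}-o(1)\bigr)\frac{\ln\Lambda}{\Lambda}$ is attainable in polynomial time.
\item[(iii)] As $c\to1$, the ratio $1-\frac1e+\bigl(\frac3{2e}+o(1)\bigr)\frac{\ln\Lambda}{\Lambda}$ is NP-hard under the UGC.
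\end{itemize}
\end{theorem}

A proof of the UGC has recently been announced~\cite{OpenAI}; with it, both hardness results become unconditional. Our constant $c_0$ comes from a compactness argument and is not explicit. We do not determine the exact ratio for $c_0<c<1$, nor the leading constant as $c\to1$.

\subsection{Proof technique}

If $f_b$ has curvature $c$, then the $k$-th term of its inclusion--exclusion expansion is $O(c^{k-1})$ times the first. Hence, for small $c$, the objective is nearly quadratic, which need not be true of a general function with small curvature. This makes semidefinite programming useful. Because the linear term dominates, we round so as to preserve marginals, by thresholding correlated Gaussians.

The analysis has two parts. First, we show that rounding raises the probability of buying a given pair of trials by at most $\kappa$ times the sum of their marginals. The only nontrivial tight case consists of two mutually exclusive trials whose common marginal maximizes $\gamma(\mu)/\mu$. Summing over pairs gives the ratio $1-\kappa\Lambda$. Second, every such maximizer exceeds $1/3$, so three trials cannot be pairwise tight. The resulting slack pays for all terms of higher order and improves $\Lambda$ to $c$.

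To respect the budget, we restrict attention to a set of trials whose total weight is comparable to the budget, and we condition the relaxation until the weight of the rounded set is concentrated.

\subsection{Related work}

Curvature was introduced by Conforti and Cornu\'ejols~\cite{CC}. The ratio $1-c_f/e$ and its optimality in the value oracle model are due to Sviridenko, Vondr\'ak, and Ward~\cite{SVW} for matroids; see also~\cite{Feldman}. When all trials have the same success probability $q$, budget allocation is a concave coverage problem. For this case under a cardinality constraint, Barman, Fawzi, and Ferm\'e~\cite{BFF} obtained the ratio $(1-e^{-q})/q$, which is tight when degrees are unrestricted. We know of no earlier guarantee better than $1-c/e$ in terms of~\eqref{eq:cc} alone.

Our rounding is that of Raghavendra and Tan~\cite{RT}, and the conditioning argument is from~\cite{BRS,RT}. Manurangsi~\cite{Manurangsi} combined this algorithm with an approximate kernel for Max $k$-Vertex Cover, and Lemma~\ref{lem:kernel} adapts his kernel to our setting. The constant $\kappa$ is also known. Building on Austrin, Khot, and Safra~\cite{AKS}, Austrin and Stankovi\'c~\cite{AS} proved hardness $1-\kappa\approx0.929$ for Max $k$-Vertex Cover and $1-2\kappa\approx0.858$ for Max Cut with a cardinality constraint. Theorem~\ref{the:hard} is a direct adaptation of their reduction. As far as we know, the agreement between these constants and the guarantees of~\cite{RT} has rested on numerical optimization. Lemma~\ref{lem:pair} proves it and identifies the equality cases that we need. Theorem~\ref{the:large} uses pipage rounding~\cite{AgS} and the pairwise independence method of Austrin and Mossel~\cite{AM}.

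\subsection{Organization}

Section~\ref{sec:pre} collects basic facts. Section~\ref{sec:reduction} reduces Theorem~\ref{the:main} to a statement about one customer, which is proved in Section~\ref{sec:rounding}. Sections~\ref{sec:hard} and~\ref{sec:large} prove Theorems~\ref{the:hard} and~\ref{the:large}, respectively.

\section{Preliminaries}\label{sec:pre}

Our algorithms allow arbitrary $q_{b,i}\in[0,1]$ and weighted objectives $f=\sum_b\omega_bf_b$ with $\omega_b\ge0$. For $H\subseteq E$, the function $f_H(S)=f(H\cup S)-f(H)$ on $E\setminus H$ has the same form, with $\omega_b$ multiplied by $1-f_b(H)$. Neither this operation nor deleting trials increases the customer curvature. In particular, we can buy the trials of weight zero in advance and assume $w>0$.

When a customer $b$ is fixed, we write $q_i=q_{b,i}$ and let indices range over the trials with $q_i>0$. We put $\theta_i=\sum_{j\ne i}q_j$. Since $q\le-\ln(1-q)$, we have $\theta_i\le\Lambda$. The Bonferroni inequalities state that, with all indices in $S$,
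\begin{equation}\label{eq:bonf}
  \sum_iq_i-\sum_{i<j}q_iq_j\ \le\ f_b(S)\ \le\ \sum_iq_i-\sum_{i<j}q_iq_j+\sum_{i<j<k}q_iq_jq_k .
\end{equation}

We use partial enumeration as in~\cite{Sviridenko}. Let $h=\lceil1/\epsilon\rceil$. A \emph{seed} is a set $H$ with $|H|\le h$ and $w(H)\le1$. Its \emph{residual instance} has objective $g=f_H$, budget $\beta=1-w(H)$, and ground set
\[
  E_H=\{i\notin H: w(i)\le\beta,\ g(i)\le f(H)/h\}.
\]
Thus $g(i)\le\epsilon f(O)$ for all $i\in E_H$. A seed is \emph{good} if $H\subseteq O$ and $O\setminus H\subseteq E_H$. A good seed exists: take $O$ itself if $|O|\le h$, and otherwise take the first $h$ elements of $O$ in greedy order. The multilinear extension $G$ of $g$ is the corresponding weighted sum of the functions $F_b(x)=1-\prod_i(1-q_{b,i}x_i)$.

\begin{lemma}[Pipage rounding~\cite{AgS}]\label{lem:pipage}
Given $x\in[0,1]^{E_H}$ with $\sum_iw(i)x_i\le\beta$, we can find in polynomial time a subset $S$ of its support with $w(S)\le\beta$ and $g(S)\ge G(x)-\epsilon f(O)$.
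\end{lemma}
\begin{proof}
By submodularity, $G$ is convex in the direction $\bone_i/w(i)-\bone_j/w(j)$. While two coordinates are fractional, we can therefore make one of them integral without changing the weight or decreasing $G$. Rounding down the last fractional coordinate $i$ costs at most $g(i)$.
\end{proof}

Next, we recall some Gaussian formulas. Let $\varphi=\Phi'$ and $\sigma(x)=\sqrt{x(1-x)}$. For $x,y\in(0,1)$ and $|\rho|<1$, we write
\[
  s=\Phi^{-1}(x),\quad t=\Phi^{-1}(y),\quad
  u=\frac{t-\rho s}{\sqrt{1-\rho^2}},\quad v=\frac{s-\rho t}{\sqrt{1-\rho^2}},\quad
  \varphi_\rho=\frac{\varphi(s)\varphi(u)}{\sqrt{1-\rho^2}}.
\]
Then $s^2+u^2=t^2+v^2$, and the partial derivatives of $\Gamma=\Gamma_\rho(x,y)$ are
\begin{equation}\label{eq:der}
  \partial_\rho\Gamma=\varphi_\rho,\qquad \partial_x\Gamma=\Phi(u),\qquad \partial_y\Gamma=\Phi(v),\qquad
  \partial_x^2\Gamma=-\rho\,\varphi_\rho/\varphi(s)^2 .
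\end{equation}
The Hermite expansion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:maxcor}
  |\Gamma_\rho(x,y)-xy|\le|\rho|\,\sigma(x)\sigma(y).
\end{equation}
Finally, a standard planar Gaussian lies outside the square $[-|s|,|s|]^2$ with probability $4x(1-x)$. In polar coordinates, this becomes
\begin{equation}\label{eq:polar}
  x(1-x)=\frac1\pi\int_0^{\pi/4}\exp\Bigl(-\frac{s^2}{2\cos^2\vartheta}\Bigr)\,d\vartheta .
\end{equation}

\section{Reduction}\label{sec:reduction}

A \emph{local solution} on a set $K$ of trials assigns a joint distribution to every set of at most three of the Boolean variables $(X_i)_{i\in K}$. These distributions must agree on common variables, and the covariance matrix must be positive semidefinite. We write $\mu_i=\E[X_i]$, $P_{ij}=\E[X_iX_j]$, and $P_{ijk}=\E[X_iX_jX_k]$. For $i\neq j$, let $\rho_{ij}$ be the correlation coefficient of $X_i$ and $X_j$, taken to be zero if either is constant.

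\emph{Threshold rounding} samples a vector $(\xi_i)$ of jointly Gaussian standard variables with correlations $\rho_{ij}$ and outputs $R=\{i:\xi_i\le\Phi^{-1}(\mu_i)\}$. Thus $\Pr[i\in R]=\mu_i$ and $\Pr[i,j\in R]=\Gamma_{ij}:=\Gamma_{\rho_{ij}}(\mu_i,\mu_j)$. For a customer $b$, we define $\val_b=T_1-T_2+T_3$, where
\[
  T_1=\sum_iq_i\mu_i,\qquad T_2=\sum_{i<j}q_iq_jP_{ij},\qquad T_3=\sum_{i<j<k}q_iq_jq_kP_{ijk}.
\]

\begin{theorem}\label{the:round}
There is a constant $c_0\in(0,1/4]$ such that, in each of the cases (i)--(iii) of Theorem~\ref{the:main}, threshold rounding of any local solution satisfies $\E[f_b(R)]\ge\alpha\cdot\val_b$ for every customer $b$.
\end{theorem}

We postpone the proof to Section~\ref{sec:rounding} and derive Theorem~\ref{the:main} here. Note that $\theta_i\le1$ in all three cases.

Fix a seed $H$ with $E_H\neq\emptyset$. Sort $E_H$ by nonincreasing \emph{density} $g(i)/w(i)$. Let $K$ be the shortest prefix of weight at least $(1+1/\epsilon)\beta$, or $K=E_H$ if there is none. Then $w(K)\le3\beta/\epsilon$.

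\begin{lemma}\label{lem:kernel}
If $H$ is good, then some $O'\subseteq K$ has $w(O')\le\beta$ and $g(O')\ge g(O\setminus H)-2\epsilon f(O)$.
\end{lemma}
\begin{proof}
We may assume $K\ne E_H$. Let $O_1=O\cap K$, $O_2=O\setminus(H\cup K)$, and $U=K\setminus O$. Then $w(U)\ge\beta/\epsilon$, so $r:=w(O_2)/w(U)\le\epsilon$. Let $Z$ contain each element of $U$ independently with probability $r$. For each customer,
\[
  f_b(O_1\cup Z)=f_b(O_1)\bigl(1-f_b(Z)\bigr)+f_b(Z).
\]
If $f_b(O_1)>0$, then $\sum_{j\in U}q_j\le\theta_i\le1$ for some $i\in O_1$, and hence $\E[f_b(Z)]\le\epsilon$. In any case, \eqref{eq:bonf} gives $\E[f_b(Z)]\ge(1-\epsilon)r\sum_{j\in U}q_j$. Summing over the customers and using the order by density, we get
\[
  G(\bone_{O_1}+r\bone_U)\ge(1-\epsilon)\Bigl(g(O_1)+r\sum_{j\in U}g(j)\Bigr)
  \ge(1-\epsilon)\Bigl(g(O_1)+\sum_{j\in O_2}g(j)\Bigr)\ge(1-\epsilon)g(O\setminus H).
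\]
This vector has weight $w(O\setminus H)\le\beta$, so Lemma~\ref{lem:pipage} applies.
\end{proof}

Let $D=\lceil6/\epsilon^8\rceil$. Our semidefinite program has a distribution of $X_J=(X_i)_{i\in J}$ for every $J\subseteq K$ with $|J|\le D+3$, and these distributions must agree on common variables. For every $J$ with $|J|\le D$ and every $a\in\{0,1\}^J$, we impose two constraints:
\begin{itemize}
\item $\sum_{i\in K}w(i)\Pr[X_i=1,\,X_J=a]\le\beta\Pr[X_J=a]$;
\item the matrix $(\Pr[X_i=X_j=1,\,X_J=a])_{i,j\in K\cup\{0\}}$ is positive semidefinite, where $X_0\equiv1$.
\end{itemize}
We maximize the sum of the values $\val_b$, with the customer weights of $g$. By~\eqref{eq:bonf}, the optimum is at least $g(O')$. Conditioning on an event $X_J=a$ of positive probability yields a local solution with $\sum_iw(i)\mu_i\le\beta$. As is customary, we ignore the exponentially small errors in solving the program and sampling Gaussians. The whole procedure is Algorithm~\ref{alg}.

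\begin{algorithm}[t]
\caption{\textsc{Allocate}}\label{alg}
\begin{algorithmic}[1]
\For{each seed $H$}
  \State If $E_H=\emptyset$, record $H$ and go to the next seed.
  \State Compute $K$ and solve the semidefinite program.
  \State Sample $i_1,\dots,i_D\in K$ independently, with probabilities proportional to $w$.
  \State Sample $\tau\in\{0,\dots,D-1\}$ uniformly, and let $J=\{i_1,\dots,i_\tau\}$.
  \State Sample $a$ from the distribution of $X_J$, and condition on $X_J=a$.
  \State Obtain $R$ by threshold rounding, and let $S\gets R$.
  \State While $w(S)>\beta$, delete an element of minimum density from $S$.
  \State Record $H\cup S$.
\EndFor
\State \Return the best recorded set.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trim}
We have $\E[g(S)]\ge\E[g(R)]-4\epsilon f(O)$.
\end{lemma}
\begin{proof}
Let $i,j\in K$ be two further independent samples proportional to $w$. For $0\le k\le D$, let $V_k=\E[\Var(X_i\mid X_{i_1},\dots,X_{i_k})]\in[0,1/4]$. Revealing a nonconstant Boolean variable $X_j$ lowers the expected variance of $X_i$ by $\Cov(X_i,X_j)^2/\Var(X_j)$. Hence
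\[
  V_k-V_{k+1}\ge4\E\bigl[\Cov(X_i,X_j\mid X_{i_1},\dots,X_{i_k})^2\bigr].
\]
Averaging over $k$ gives $\E|\Cov(X_i,X_j\mid X_J)|\le1/(4\sqrt D)$. By~\eqref{eq:maxcor}, threshold rounding does not increase the absolute value of any covariance. Thus $\E[\Var(w(R)\mid J,a)]\le w(K)^2/(4\sqrt D)$. Since $\E[w(R)\mid J,a]\le\beta$, we obtain
\[
  \E[(w(R)-\beta)^+]\le\frac{w(K)}{2D^{1/4}}\le\epsilon\beta .
\]

Suppose that some element is deleted, and let $i^*$ be the last one. Then $w(S+i^*)>\beta$. By~\eqref{eq:bonf} and $\theta_i\le1$, we have $\sum_{i\in S}g(i)\le2g(S)\le2f(O)$. So the minimum density in $S+i^*$ is at most $3f(O)/\beta$. The elements deleted before $i^*$ have at most this density, and their total weight is at most $w(R)-\beta$. By subadditivity,
\[
  g(R)-g(S)\le\epsilon f(O)+3f(O)(w(R)-\beta)^+/\beta .
\]
Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
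Every recorded set is feasible. Let $H$ be a good seed. If $E_H=\emptyset$, then $H=O$. Otherwise, since conditioning preserves each $\val_b$ in expectation, Theorem~\ref{the:round} gives $\E[g(R)]\ge\alpha g(O')$. By Lemmas~\ref{lem:kernel} and~\ref{lem:trim},
\[
  \E[f(H\cup S)]\ge f(H)+\alpha\,g(O\setminus H)-6\epsilon f(O)\ge(\alpha-6\epsilon)f(O).
\]
There are $N^{O(1/\epsilon)}$ seeds, and each program has size $N^{O(D)}$. It remains to rescale $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{the:round}}\label{sec:rounding}

We first locate the maximum that defines $\kappa$. We then analyze the rounding on two and on three variables, and finally sum over the trials of a customer.

\subsection{The constant $\kappa$}

Since $\gamma(\mu)\le\mu^2$, the maximum defining $\kappa$ is attained and $\kappa\le1/4$.

\begin{lemma}\label{lem:kappa}
We have $\kappa>0.07$. Every $\mu\in(0,1/2]$ with $\gamma(\mu)=2\kappa\mu$ lies in $(1/3,1/2)$.
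\end{lemma}
\begin{proof}
Integrating $\partial_\rho\Gamma$ with $t=\Phi^{-1}(1/3)$ gives, to five decimal places,
\[
  \gamma(1/3)=\frac19-\frac1{2\pi}\int_0^{\pi/6}\exp\Bigl(-\frac{t^2}{1-\sin\vartheta}\Bigr)d\vartheta=0.04673 .
\]
Hence $\kappa\ge\frac32\gamma(1/3)>0.07$. Also $\gamma(1/2)=0$. It remains to exclude $\mu\le1/3$.

For $x=y=\mu<1/2$ and $\rho=-\mu/(1-\mu)$, we have $u=t/\sqrt{1-2\mu}<0$. This is increasing in $\mu$, because $(2\Phi(z)-1)/z^2$ is decreasing for $z>0$. By~\eqref{eq:der}, $\Gamma_\rho$ is convex in $x$, so $\gamma(\mu)\le\mu\Phi(u)$. For $\mu\le0.2$, this is at most $0.139\mu<2\kappa\mu$.

For $\mu\in[0.2,1/3]$, the formulas~\eqref{eq:der} give $\gamma'(\mu)-0.144=2\varphi(u)(L(\mu)-M(\mu))$, where
\[
  L(\mu)=\frac{\Phi(u)-0.072}{\varphi(u)},\qquad M(\mu)=\frac{\varphi(t)}{2(1-\mu)\sqrt{1-2\mu}} .
\]
Both functions are increasing; for $L$, this follows from $|u|\Phi(u)<\varphi(u)$. Their values to three decimal places are as follows.
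\[
\begin{array}{c|cccc}
  [\mu_1,\mu_2] & [0.20,0.24] & [0.24,0.28] & [0.28,0.31] & [0.31,1/3]\\ \hline
  L(\mu_1) & 0.301 & 0.371 & 0.434 & 0.480\\
  M(\mu_2) & 0.284 & 0.352 & 0.415 & 0.472
\end{array}
\]
Thus $\gamma'>0.144$ on $[0.2,1/3]$. As $\gamma(1/3)<0.144/3$, we get $\gamma(\mu)<0.144\mu<\mu\gamma'(\mu)$ on this closed interval. So $\gamma(\mu)/\mu$ has a positive derivative there.
\end{proof}

\subsection{Two variables}

Two Boolean variables are described by their means $x,y$ and the probability $P$ that both equal one. These range over the compact set given by $\max(0,x+y-1)\le P\le\min(x,y)$. The correlation coefficient $\rho$ satisfies $P=xy+\rho\,\sigma(x)\sigma(y)$. We regard $\Gamma=\Gamma_\rho(x,y)$ as a function of $(x,y,P)$. It is continuous; where $x$ or $y$ is $0$ or $1$, this holds because $\Gamma$ obeys the same two bounds as $P$. By~\eqref{eq:der} and~\eqref{eq:maxcor},
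\begin{equation}\label{eq:sign}
  \Gamma\le P\ \text{ if }\rho\ge0,\qquad\text{and}\qquad\Gamma\le xy\ \text{ if }\rho\le0 .
\end{equation}

\begin{lemma}\label{lem:pair}
We have $\Gamma-P\le\kappa(x+y-2P)$. If equality holds and $P=0$, then $x=y=0$ or $x=y>1/3$.
\end{lemma}
\begin{proof}
Let $\lambda=1-2\kappa\in[0.5,0.86]$ and $\Psi=\Gamma-\lambda P-\kappa(x+y)$. We must show $\Psi\le0$. The maximum of $\Psi$ is attained and is nonnegative, since $\Psi(0,0,0)=0$. If $x+y-2P=0$, then $\Gamma\le x=P$, so $\Psi\le0$.

Consider any maximizer with $x+y-2P>0$. The function $\Psi$ is invariant under exchanging the two variables and under complementing both. We may therefore assume $y\le x$ and $x+y\le1$, and no complementation is needed if $P=0$. We will show that $P=0$ and $x=y$. Then the maximum is $\gamma(x)-2\kappa x\le0$, and both claims follow with Lemma~\ref{lem:kappa}.

At the maximizer, $\Psi\ge0$ implies $\Gamma>P$. Hence $x,y\in(0,1)$ and $\rho<0$ by~\eqref{eq:sign}. Moreover, $\rho>-1$ because $\Gamma_{-1}(x,y)=0$. From $xy\ge\Gamma\ge\kappa(x+y)\ge2\kappa y$, we get $x>0.14$.

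\medskip\noindent\emph{Step 1: $P=0$.}
Suppose that $P>0$. As $P<xy$, the maximizer is an interior point, and we can use $(x,y,\rho)$ as coordinates near it. The condition $\partial_\rho\Psi=0$ reads $\varphi_\rho=\lambda\sigma(x)\sigma(y)$. Since $\sigma''=-1/(4\sigma^3)$, we have
\[
  0\ge\partial_x^2\Psi=-\frac{\rho\,\varphi_\rho}{\varphi(s)^2}+\frac{\lambda\rho\,\sigma(y)}{4\sigma(x)^3}
  =|\rho|\,\varphi_\rho\Bigl(\frac1{\varphi(s)^2}-\frac1{4x^2(1-x)^2}\Bigr).
\]
Thus $x(1-x)/\varphi(s)\le1/2$. By~\eqref{eq:polar}, this ratio is decreasing in $|s|$, and at $x=0.9$ it exceeds $0.09/0.176>1/2$. Hence $x\notin[0.1,0.9]$, which forces $x>0.9$ and $y<0.1$.

If $|\rho|\le1/\sqrt2$, then $\Gamma\le xy$ gives
\[
  \Psi\le\lambda|\rho|\,\sigma(x)\sigma(y)-\kappa(x+y-2xy)\le\frac{0.86\cdot0.09}{\sqrt2}-0.07\cdot0.82<0 .
\]
If $|\rho|>1/\sqrt2$, then $|t|>1.28$ gives
\[
  \Gamma\le\Gamma_{-1/\sqrt2}(1-y,y)=\int_{-1}^{-1/\sqrt2}\frac{e^{-t^2/(1-r)}}{2\pi\sqrt{1-r^2}}\,dr
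  \le\frac{e^{-t^2/2}}8<\frac1{16}<\kappa x,
\]
and again $\Psi<0$. Both cases contradict $\Psi\ge0$.

\medskip\noindent\emph{Step 2: $x=y$.}
On the face $P=0$, we have $\rho=-\sqrt{xy/((1-x)(1-y))}$, so $\partial_x\rho=\rho/(2x(1-x))$, and similarly for $y$. Since $\rho>-1$, we have $x+y<1$. The maximizer is thus interior to this face, and the first-order conditions are
\[
  x(1-x)(\Phi(u)-\kappa)=\frac{|\rho|\varphi_\rho}2=y(1-y)(\Phi(v)-\kappa).
\]
Multiplying by $e^{s^2+u^2}=e^{t^2+v^2}$ and writing $\chi(z)=(\Phi(z)-\kappa)e^{z^2}$, we obtain
\begin{equation}\label{eq:foc}
  x(1-x)e^{s^2}\cdot\chi(u)=y(1-y)e^{t^2}\cdot\chi(v)>0 .
\end{equation}

We claim that $\chi$ is strictly increasing. We have $\chi'(z)=e^{z^2}(\varphi(z)+2z(\Phi(z)-\kappa))$, which is positive for $z\ge0$. For $z=-r<0$, it is positive if $\Phi(-r)-\varphi(r)/(2r)<\kappa$. The left-hand side has derivative $\varphi(r)(r^{-2}-1)/2$, so its maximum is $\Phi(-1)-\varphi(1)/2<0.04$. This proves the claim.

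Now suppose that $x>y$. Then $s>t$ and $s+t<0$, so $s^2<t^2$. Since $2\cos^2\vartheta\ge1$ in~\eqref{eq:polar}, we get $x(1-x)e^{s^2}\le y(1-y)e^{t^2}$. Also $v-u=(1+\rho)(s-t)/\sqrt{1-\rho^2}>0$, so $\chi(u)<\chi(v)$. These two inequalities contradict~\eqref{eq:foc}.
\end{proof}

\subsection{Three variables}

We define the \emph{slack} of a pair as $s_{ij}=\kappa(\mu_i+\mu_j)+P_{ij}-\Gamma_{ij}$. Lemma~\ref{lem:pair} states that $s_{ij}\ge2\kappa P_{ij}$.

\begin{lemma}\label{lem:triple}
There is a constant $\eta>0$ such that every distribution on $\{0,1\}^3$ satisfies
\[
  s_{12}+s_{13}+s_{23}\ge\eta(\mu_1+\mu_2+\mu_3).
\]
\end{lemma}
\begin{proof}
Let $m=\mu_1+\mu_2+\mu_3$. By~\eqref{eq:sign}, $\Gamma_{ij}-P_{ij}\le\mu_i\mu_j$. If $m\le\kappa$, this gives $s_{ij}\ge\kappa(\mu_i+\mu_j)/2$, so the total slack is at least $\kappa m$.

The distributions with $m\ge\kappa$ form a compact set on which the total slack is continuous. It suffices to show that it does not vanish there. If it did, then every $P_{ij}$ would be zero, and Lemma~\ref{lem:pair} would give $\mu_1=\mu_2=\mu_3>1/3$. This is impossible for three disjoint events.
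\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{the:round}]
Let $Y=\sum_{i<j}q_iq_js_{ij}$, so that $Y\ge2\kappa T_2$. By~\eqref{eq:bonf},
\begin{equation}\label{eq:main}
  \E[f_b(R)]\ge T_1-\sum_{i<j}q_iq_j\Gamma_{ij}=T_1-T_2-\kappa\sum_iq_i\mu_i\theta_i+Y .
\end{equation}

In case (iii), we have $\theta_i\le c$ and $T_3=0$. Hence \eqref{eq:main} is at least $(1-\kappa c)T_1-(1-2\kappa)T_2\ge(1-\kappa c)\val_b$.

In the other cases, $P_{ijk}\le(P_{ij}+P_{ik}+P_{jk})/3$ implies $T_3\le\Lambda T_2/3$. Therefore
\begin{equation}\label{eq:val}
  \alpha\cdot\val_b\le\alpha T_1-(\alpha-\Lambda/3)T_2 .
\end{equation}

In case (ii), $\theta_i\le\Lambda$ shows that \eqref{eq:main} is at least $\alpha T_1-(1-2\kappa)T_2$. Since $\Lambda<1/3$ and $\kappa>1/15$, we have $\alpha-\Lambda/3\ge1-\kappa/3-1/9\ge1-2\kappa$. The claim follows from~\eqref{eq:val}.

For case (i), choose $c_0$ so that $c\le c_0$ implies $\Lambda\le\min\{1/10,\ \eta/(2\kappa)\}$. Applying~\eqref{eq:bonf} to the trials other than $i$ gives
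\[
  \theta_i\le c+\sum_{j<k:\ j,k\ne i}q_jq_k .
\]
By Lemma~\ref{lem:triple},
\begin{align*}
  \sum_iq_i\mu_i\theta_i
  &\le cT_1+\sum_{i<j<k}q_iq_jq_k(\mu_i+\mu_j+\mu_k)\\
  &\le cT_1+\frac1\eta\sum_{i<j<k}q_iq_jq_k(s_{ij}+s_{ik}+s_{jk})
  \le cT_1+\frac\Lambda\eta Y .
\end{align*}
Hence \eqref{eq:main} is at least $\alpha T_1-T_2+Y/2\ge\alpha T_1-(1-\kappa)T_2$. Since $\alpha-\Lambda/3\ge1-\kappa/10-1/30\ge1-\kappa$, the claim again follows from~\eqref{eq:val}.
\end{proof}

\section{Hardness}\label{sec:hard}

A unique game is a biregular bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[Q]=\{1,\dots,Q\}$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. In a standard form, the UGC~\cite{Khot} states the following. For every $\delta'>0$, there is a $Q$ for which it is NP-hard to distinguish games where a $1-\delta'$ fraction of the edges can be satisfied from games where at most a $\delta'$ fraction can.

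Let $\nu$ be a distribution on $\{0,1\}^d$ with full support and all marginals equal to $\mu$. Let $x_1,\dots,x_d\in\{0,1\}^Q$ be the rows of a matrix whose columns are independent samples from $\nu$. Means and influences of $h:\{0,1\}^Q\to[0,1]$ are taken under the $\mu$-biased measure. We say that $h$ is \emph{$(k,\tau)$-regular} if each of its degree-$k$ influences $\Inf_i^{\le k}(h)$ is less than $\tau$. We use the following consequences of the invariance principle. For (a), see~\cite{DMR,Mossel,AKS}; for (b), see~\cite{Mossel} and \cite[Theorem~2.5]{AM}.

\begin{theorem}\label{the:inv}
For every such $\nu$ and every $\delta>0$, there are $k$ and $\tau>0$ such that the following hold for all $Q$ and all $(k,\tau)$-regular $h$ with mean $m$.
\begin{itemize}
\item[(a)] If $d=2$ and $\nu$ has correlation coefficient $\rho<0$, then $\E[h(x_1)h(x_2)]\ge\Gamma_\rho(m,m)-\delta$.
\item[(b)] If $\nu$ is pairwise independent, then $|\E[\prod_jh(x_j)]-m^d|\le\delta$.
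\end{itemize}
\end{theorem}

The next lemma is the usual long code reduction~\cite{KKMO,AKS}.

\begin{lemma}\label{lem:ug}
Let $\nu$ and $q\in(0,1]$ be rational, and let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing. Suppose that for every $\delta>0$ there are $k,\tau$ such that, for all $Q$ and all $(k,\tau)$-regular $h$,
\[
  1-\E\Bigl[\prod_j(1-q\,h(x_j))\Bigr]\le\psi(\E h)+\delta .
\]
Let $C=1-\E_{z\sim\nu}[\prod_j(1-qz_j)]$. Under the UGC, for every $\epsilon>0$, it is NP-hard to approximate budget allocation within $\psi(\mu)/C+\epsilon$. The instances have unit capacities, equal weights, success probability $q$, and at most $d$ channels per customer.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and the corresponding $k,\tau$. Take a unique game with $\delta'<\min\{\delta/d,\ \delta\tau^2/(4k)\}$. For each $v\in V$ and $x\in\{0,1\}^Q$, create a block of $n_0\mu^{|x|}(1-\mu)^{Q-|x|}$ channels. Here $n_0$ is a constant that makes all block sizes integers that are at least $d^2/\delta$. The budget allows a $\mu$ fraction of all the channels.

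A random customer is generated as follows. Choose $u\in U$ uniformly, independent uniform neighbors $v_1,\dots,v_d$ of $u$, and $x_1,\dots,x_d$ as above. For each $j$, join the customer to a uniform channel in the block $(v_j,\,x_j\circ\pi_{uv_j})$. The probabilities have a polynomially bounded common denominator, so polynomially many unweighted customers realize this distribution. We divide $f$ by their number.

For a set $S$ of channels, let $h_v(x)$ be the fraction of the block $(v,x)$ that lies in $S$. Let $h_u(x)=\E_{v\sim u}[h_v(x\circ\pi_{uv})]$. The $d$ channels of a customer are distinct with probability at least $1-\delta$. Hence $f(S)$ is within $\delta$ of
\[
  \E_u\Bigl[1-\E\prod_j(1-q\,h_u(x_j))\Bigr].
\]

Suppose that $\ell$ satisfies a $1-\delta'$ fraction of the edges. The union $S$ of the blocks $(v,x)$ with $x_{\ell(v)}=1$ is feasible. All $d$ edges $uv_j$ are satisfied with probability at least $1-\delta$, so $f(S)\ge C-2\delta$.

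Suppose instead that no labeling satisfies more than a $\delta'$ fraction, and let $S$ be feasible. If $\Inf_i^{\le k}(h_u)\ge\tau$, then by convexity at least a $\tau/2$ fraction of the neighbors $v$ of $u$ have $\Inf^{\le k}_{\pi_{uv}^{-1}(i)}(h_v)\ge\tau/2$. Each $h_v$ has at most $2k/\tau$ coordinates with such an influence. Label $u$ by $i$, and label each $v$ by a random one of these coordinates. In expectation, this satisfies at least a $\tau^2/(4k)$ fraction of the edges at $u$. Thus $h_u$ is $(k,\tau)$-regular for all but a $\delta$ fraction of $U$. By biregularity, $\E_u[\E h_u]\le\mu$, and Jensen's inequality gives $f(S)\le\psi(\mu)+3\delta$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:hard}]
Take rationals $q\in(0,c]$, $\mu\in(0,1/2)$, and $P\in(0,\mu^2)$. Let $\nu$ be the distribution on $\{0,1\}^2$ with marginals $\mu$ and $\nu(1,1)=P$, and let $\rho<0$ be its correlation coefficient. Put $\psi(m)=2qm-q^2\Gamma_\rho(m,m)$. By~\eqref{eq:der},
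\[
  \psi'(m)=2q-2q^2\,\Phi\Bigl(\Phi^{-1}(m)\sqrt{\tfrac{1-\rho}{1+\rho}}\Bigr),
\]
which is nonnegative and decreasing. By Theorem~\ref{the:inv}(a), Lemma~\ref{lem:ug} applies with $C=2q\mu-q^2P$. The resulting instances have customer curvature at most $q\le c$. As $q\to c$, $P\to0$, and $\mu$ tends to a maximizer of $\gamma(\mu)/\mu$, the ratio $\psi(\mu)/C$ tends to $1-\kappa c$.
\end{proof}

\section{Large Curvature}\label{sec:large}

Both algorithms in Theorem~\ref{the:large} follow one scheme. For each customer, we give a concave and efficiently computable function $z_b$ such that
\begin{equation}\label{eq:sur}
  F_b(x)\ge\alpha_1z_b(x)\ \text{ for all }x,\qquad\text{and}\qquad z_b(\bone_S)\ge\alpha_2f_b(S)\ \text{ for all }S.
\end{equation}
For each seed, we maximize the weighted sum of the $z_b$ over the residual knapsack polytope and apply Lemma~\ref{lem:pipage}. A good seed yields the ratio $\alpha_1\alpha_2-O(\epsilon)$.

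\begin{proof}[Proof of Theorem~\ref{the:large}(i)]
Let $Z$ contain each trial $i$ independently with probability $q_i$, and write $x(Z)=\sum_{i\in Z}x_i$. Then $F_b(x)=\E[1-\prod_{i\in Z}(1-x_i)]$. We refine the Poisson relaxation of~\cite{DRY} by setting $z_b(x)=\E[h_{|Z|}(x(Z))]$, where
\[
  h_1(y)=y,\qquad h_2(y)=y-y^2/4,\qquad h_k(y)=1-e^{-y}\ \text{ for }k\notin\{1,2\}.
\]
This function is concave and at most $F_b$. It is efficiently computable, because $\E[e^{-x(Z)}]$ is a product and there are only $O(|E|^2)$ sets of size one or two.

Each $h_k$ is nondecreasing on $[0,k]$, so $z_b(\bone_S)\ge\E[h_{|Z|}(1)\cdot\bone(Z\cap S\ne\emptyset)]$. Condition on the event that $i$ is the first element of $S$ that lies in $Z$. A Bernoulli variable with mean $q_j$ is stochastically dominated by a Poisson variable with mean $-\ln(1-q_j)$. Hence $|Z|-1$ is dominated by a Poisson variable with mean $\Lambda$. Since $h_k(1)$ is nonincreasing in $k\ge1$, \eqref{eq:sur} holds with $\alpha_1=1$ and
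\[
  \alpha_2=e^{-\Lambda}+\frac34\Lambda e^{-\Lambda}+\Bigl(1-\frac1e\Bigr)\bigl(1-e^{-\Lambda}-\Lambda e^{-\Lambda}\bigr)
  =1-\frac ce+\Bigl(\frac1e-\frac14\Bigr)(1-c)\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:large}(ii)]
Let $d\ge16$ be the least integer with $d\ln(d/2)>\Lambda$, so that $d=(1+o(1))\Lambda/\ln\Lambda$. Call a trial \emph{strong} for $b$ if $q_i>1-2/d$. By~\eqref{eq:cc}, a customer has at most $d$ strong trials. Define
\[
  m=\sum_iq_ix_i,\qquad m'=\sum_{i\text{ strong}}q_ix_i,\qquad
  z_b(x)=\min\Bigl\{m,\ 1,\ \frac{m+1}2-\frac{1-m'}d\Bigr\}.
\]

First, we check that $z_b(\bone_S)\ge f_b(S)$. Only the third term needs an argument. Let $X$ be the number of trials of $S$ that succeed on $b$. Then $m+1-2f_b(S)=\E|X-1|$, so we need $\E|X-1|\ge2(1-m')/d$. Let $q^*$ be the largest $q_i$ in $S$, or zero if there is none.
\begin{itemize}
\item If $q^*>1/2$, then conditioning on the other trials gives $\Pr[X\ne1]\ge1-q^*$. This is at least $\max(0,1-m')$ if that trial is strong, and at least $2/d$ otherwise.
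\item If $q^*\le1/2$, then either $m\ge3/2$ or $\Pr[X=0]\ge4^{-m}\ge1/8$. In both cases, $\E|X-1|\ge1/8\ge2/d$.
\end{itemize}

Next, let $a=1-\frac1e+\frac1{2ed}$. We show that $F_b\ge(a-O(d^{-2}))z_b$. From $\ln(1-y)\le-y-y^2/2$ and the Cauchy--Schwarz inequality,
\[
  F_b(x)\ge1-\exp\Bigl(-m-\frac{m'^2}{2d}\Bigr).
\]
The function $(1-e^{-m})/m$ is convex and has slope $-(1-2/e)<-1/(2e)$ at $m=1$. So $F_b\ge am$ if $m\le1-1/d$. If $m\ge1+1/d$, then $F_b\ge1-e^{-1-1/d}\ge a$.

Otherwise, write $m=1+\xi/d$ with $|\xi|<1$. Then $z_b=1+\zeta/d$, where $\zeta=\min\{\xi,\,0,\,\xi/2-(1-m')\}\in[-3/2,0]$. We have
\[
  \xi+\frac{m'^2}2\ge\frac12+\frac\xi2+\Bigl(\frac\xi2-(1-m')\Bigr)\ge\frac12+\frac{3\zeta}2 .
\]
Since $\zeta\le0$ and $3/(2e)<a$, it follows that
\[
  F_b\ge a+\frac{3\zeta}{2ed}-O(d^{-2})\ge az_b-O(d^{-2}).
\]
Here $z_b\ge1/2$, so \eqref{eq:sur} holds with $\alpha_1=a-O(d^{-2})$ and $\alpha_2=1$. We take $\epsilon=d^{-2}$.
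\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:large}(iii)]
Let $d$ be the largest integer with $(d-1)\ln(d\lceil\ln d\rceil)\le\Lambda$, and let $q=1-1/(d\lceil\ln d\rceil)$. Then $d=(1+o(1))\Lambda/\ln\Lambda$. A customer with at most $d$ trials of success probability $q$ has curvature at most $c$.

Let $\mu=1/(d-1)$. Consider the distribution on $\{0,1\}^d$ that gives the all-ones vector with probability $\mu^2$ and a uniformly random unit vector otherwise. Its marginals are $\mu^2+(1-\mu^2)/d=\mu$, so it is pairwise independent. Let $\nu$ be its mixture with the $\mu$-biased product measure, where the latter has weight $d^{-2}$. Then $\nu$ is pairwise independent and has full support.

By Theorem~\ref{the:inv}(b) applied to $1-qh$, Lemma~\ref{lem:ug} applies with $\psi(m)=1-(1-qm)^d$ and $C\ge(1-d^{-2})q=1-o(1/d)$. Finally,
\[
  \frac{\psi(\mu)}C\le\frac{1-(1-\frac1{d-1})^d}{1-o(1/d)}=1-\frac1e+\frac{3+o(1)}{2ed}.\qedhere
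\]
\end{proof}

\end{document}
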